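# Topological limits on the existence and stability of functional depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nieto-Reyes and Battey define depth on an arbitrary separable metric space through six properties. We determine how far two of them, strict decrease from the deepest point and continuity in the distribution, can be reconciled. We consider upper semi-continuous depths that attain their maximum and rank $x$ deepest for the point mass at $x$. On a proper geodesic space the two properties are then compatible if and only if the space is an absolute retract. Otherwise strict decrease must be relaxed by an additive tolerance, whose infimum we identify exactly. It is twice a homotopical version of Gromov's filling radius, and equals $\arccos\{-1/(k+1)\}$ on the $k$-sphere and $2\pi/3$ on $SO(3)$. On a compact space the same number is the infimal diameter of a distribution-free confidence region of level above $1/2$, over all sample sizes and all centres that locate concentrated distributions correctly. For Hölder curves in a closed manifold, compared in $\mathbb L_p$ with $1<p<\infty$, we find the optimal modulus of continuity of the deepest curve. For angle- or rotation-valued curves in $\mathbb L_2$, the best uniform estimation rate among centres that locate uniformly concentrated distributions correctly is $\sqrt{(\log n)/n}$. The invariance and receptivity properties are neither used in the lower bounds nor claimed for the constructions.

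## 1 Introduction

A statistical depth orders a sample space from the centre of a distribution outwards. Nieto-Reyes and Battey (2016) proposed six properties, P-1 to P-6, as a definition of depth for functional data. To accommodate functional manifolds and other non-linear models, they asked only that the sample space be a separable metric space. None of the six constructions they examined met every requirement, and they called for further work.

We ask what such work can achieve on a given space. Property P-3 requires the depth to decrease strictly away from the deepest point. Property P-6 requires the depth of each point to be continuous in the distribution, and is the source of the guarantees on consistency, robustness and partial observability. Together they constrain the topology of the space. Under the mild conditions of Definition 2.1, we prove the following.

1. On a proper geodesic space, P-3 and P-6 are compatible exactly when the space is an absolute retract.
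2. On such a space, the infimal tolerance with which P-3 can be imposed alongside P-6 is a metric invariant $\rho$. We compute it for directions, axes, rotations, phase-shifted signals and discretely observed curves.
3. Abandoning continuity does not help inference. On a compact space, $\rho$ is the infimal diameter of a distribution-free confidence region of level above $1/2$, over all centres that locate concentrated distributions correctly.
4. For fully observed curves in a closed manifold, compared in $\mathbb L_p$ with $1<p<\infty$, the two properties are compatible. The topology then determines the optimal stability of the deepest curve, which we find for Hölder data.

Section 2 reviews earlier work and fixes notation. Section 3 states and discusses the general results. Section 4 compares particular sample spaces. Proofs are collected in Section 5.

## 2 Background and notation

### 2.1 Earlier work and a heuristic account of the obstruction

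Fix a point $o$ on a circle, and transfer mass gradually from a point $x$ to $o$. The deepest point starts at $x$ and ends at $o$. If it depended continuously on the distribution, doing this for all $x$ at once would contract the circle within itself. The deepest point must therefore jump somewhere. Our concern is the size of the jump and its statistical cost.

The qualitative argument goes back to the theory of continuous means (Aumann, 1944; Eckmann, 1954). Chichilnisky and Heal (1983) showed that, on suitable cell complexes, continuous, anonymous and unanimous rules exist for every number of voters exactly when the complex is contractible; see also Horvath (2001). Ellis (1991) brought such arguments to directional statistics. These works concern a point-valued rule. Property P-6 concerns only the depth of each fixed point, so continuity of the deepest point has to be deduced.

The closest statistical lower bound is that of Hundrieser, Eltzner and Huckemann (2024). If a generalised Fréchet mean is non-unique at some distribution, they bound its minimax risk below in terms of the diameter of the set of means. Our bounds do not assume non-uniqueness, are not confined to Fréchet means, and are sharp when the definition of the centre is itself optimised.

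On the geometric side, the constant for spheres appears, in chordal form, in the work of Dubins and Schwarz (1981) on discontinuous maps. Replacing a discontinuous map by a continuous map into a thickened space is an idea developed by Adams et al. (2023). The thickening we use is Gromov's (1983), and Lim, Mémoli and Okutan (2024) relate it to Vietoris–Rips complexes. The filling radii we need were computed by Katz (1983).

Within the depth literature, Gijbels and Nagy (2017) showed that several of the six properties are very demanding for common depths. Nieto-Reyes and Battey (2021) built a depth from the distance to a centre of the distribution. Our constructions are of that kind, and our question is when a suitable centre exists. Particular depths on metric spaces are studied by Dai and Lopez-Pintado (2023), Geenens, Nieto-Reyes and Francisci (2023), and Louvet and Paindaveine (2026). The last of these shows how geometry affects the maximality and monotonicity of halfspace depths. The bounds below apply to all constructions at once.

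### 2.2 The framework

Throughout, $(\mathfrak F,d)$ is a separable metric space with a fixed point $o$. It is *proper* if its closed balls are compact, and *geodesic* if any two points are joined by a path whose length is their distance.

The set $\mathcal P$ of Borel probability measures on $\mathfrak F$ carries the bounded Lipschitz metric $d_{\mathcal P}$, which metrises weak convergence. The point masses $\delta_x$ form a closed subset $\Delta\subset\mathcal P$ homeomorphic to $\mathfrak F$. The empirical measure of $n$ independent draws from $P$ is $P_n$.

For $D:\mathfrak F\times\mathcal P\to\mathbb R$, let $Z(P)$ be the set of maximisers of $D(\cdot,P)$. We use the following parts of the definition of Nieto-Reyes and Battey (2016).

- **P-2δ.** $x\in Z(\delta_x)$ for every $x$.
- **P-3.** If $z\in Z(P)$ and $\max\{d(y,z),d(y,x)\}<d(x,z)$, then $D(x,P)<D(y,P)<D(z,P)$.
- **P-4.** $D(\cdot,P)$ is upper semi-continuous for every $P$.
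- **P-6.** $D(x,\cdot)$ is continuous on $\mathcal P$ for every $x$.

Their P-2 asks for maximality at a centre of symmetry, with the notion of symmetry left open. P-2δ is the instance in which $x$ is the centre of $\delta_x$. The remaining properties are invariance under similarities (P-1) and receptivity to the width of the convex hull (P-5). We also use a stronger form of P-6.

- **P-6⁺.** $\sup_x|D(x,Q)-D(x,P)|\to0$ as $Q\to P$, for every $P$.

**Definition 2.1.** $D$ is a *regular depth* if $Z(P)\ne\emptyset$ for every $P$ and $D$ satisfies P-2δ, P-4 and P-6.

On a compact space, P-4 already gives $Z(P)\neq\emptyset$. Elsewhere we assume it, since P-3 says nothing when the maximum is not attained.

Finally, $\mathfrak F$ is an *absolute retract* if every continuous map from a closed subset of a metric space into $\mathfrak F$ extends continuously to the whole space. We use three classical facts (Dugundji, 1951; Hu, 1965).

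- Metrisable convex subsets of locally convex spaces are absolute retracts, and so are their retracts.
- A manifold is an absolute retract if and only if it is contractible.
- A null-homotopic map from a closed subset of a metric space into an open subset of a normed space extends continuously, with values in that open set. This is a case of Borsuk's homotopy extension theorem.

## 3 Limits on the depth defining properties

**Theorem 3.1** [Existence].

(a) Every separable absolute retract carries a regular depth satisfying P-3 and P-6⁺.

(b) If a proper geodesic space carries a regular depth satisfying P-3, then it is an absolute retract.

In particular, a complete connected Riemannian manifold carries a regular depth satisfying P-3 if and only if it is contractible. No closed manifold of positive dimension does. To measure the failure, we relax P-3 by a tolerance $r\ge0$.

- **P-3($r$).** If $z\in Z(P)$ and $\max\{d(y,z)+r,\;d(y,x)\}<d(x,z)$, then $D(x,P)<D(y,P)$.

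On a geodesic space,

$$\text{P-3}(r)\quad\Longrightarrow\quad \operatorname{diam}Z(P)\le r .\tag{3.1}$$

Indeed, if $x,z\in Z(P)$ and $d(x,z)>r$, then a point $y\neq z$ sufficiently near $z$ on a geodesic to $x$ would be deeper than $x$. It follows that P-3(0) is equivalent to P-3 on such spaces.

Identify $\mathfrak F$ with its isometric image in $\ell^\infty(\mathfrak F)$ under $x\mapsto d(x,\cdot)-d(o,\cdot)$. Let $\mathcal N_s$ be its open $s$-neighbourhood there.

**Definition 3.2.** $\rho(\mathfrak F)$ is the infimum of those $r>0$ for which the inclusion $\mathfrak F\to\mathcal N_{r/2}$ is null-homotopic, with $\inf\emptyset=\infty$.

**Theorem 3.3** [Optimal tolerance].

(a) For every $r>\rho(\mathfrak F)$ there is a regular depth that satisfies P-3($r$) and P-6⁺, takes values in $(0,1]$, and is 1-Lipschitz in $x$.

(b) If $\mathfrak F$ is proper and geodesic, no regular depth satisfies P-3($r$) with $r<\rho(\mathfrak F)$.

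(c) If $\mathfrak F$ is compact and $D$ is a regular depth satisfying P-6⁺, then $\operatorname{diam}Z(P)\ge\rho(\mathfrak F)$ for some $P$ supported on at most two points.

### 3.1 Discussion of the hypotheses

*Symmetry.* On a round sphere, P-1 makes the depth of the uniform distribution constant, so P-3 fails for an elementary reason. The obstruction above does not depend on symmetry. Consider a closed connected Riemannian manifold whose only isometry is the identity. Any similarity of it is onto, by invariance of domain, and hence is the identity. Property P-1 is then vacuous, and Theorem 3.3 is sharp with P-1 included.

*Monotonicity.* One might blame the strong form of P-3. Part (c), however, assumes no monotonicity and no geodesics. It applies, for example, to the $h$-depth $\mathbb E\exp\{-d(x,X)^2/2h^2\}$ and to $-\mathbb E\,d(x,X)^2$.

*Atoms.* Restricting attention to smooth distributions does not remove the bound in (b). Let $x\mapsto\nu_x$ be weakly continuous, and suppose each $\nu_x$ has a deepest point within a fixed $\varepsilon<\rho(\mathfrak F)$ of $x$. The proof needs deepest points, P-3($r$) and P-6 only on the mixtures $(1-t)\nu_x+t\nu_o$.

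*Properness.* We do not know whether properness can be omitted from Theorems 3.1(b) and 3.3(b).

### 3.2 Implications for inference

A *centre* is any map $z:\mathcal P\to\mathfrak F$, continuous or not. Call it *faithful* if for every $\varepsilon>0$ there is $\eta>0$ such that $d(z(P),x)\le\varepsilon$ whenever $P$ is concentrated on the ball $B(x,\eta)$.

A *confidence region of level $1-\alpha$* for $z$ is a set $C_n$, determined by a sample of size $n$, such that the events $\{y\in C_n\}$ are measurable and

$$P^{\otimes n}\{z(P)\in C_n\}\ge1-\alpha\qquad\text{for every }P\in\mathcal P .$$

Its *width* is the supremum of $\operatorname{diam}C_n$ over all samples.

**Theorem 3.4** [Confidence regions]. Let $\mathfrak F$ be compact and $0<\alpha<1/2$.

(a) For every faithful centre and every $n$, each confidence region of level $1-\alpha$ has width at least $\rho(\mathfrak F)$.

(b) For every $r>\rho(\mathfrak F)$, some faithful centre admits such regions with width at most $r$ for all large $n$. This centre can be taken to be a deepest point of a regular depth satisfying P-3($r$).

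For rotations in three dimensions, the width in (a) is $120^\circ$. No amount of data and no faithful redefinition of the centre reduces it.

## 4 A comparative study of sample spaces

Let $M$ be a closed connected Riemannian manifold of positive dimension, with distance $d_M$. For $1\le p<\infty$, let $\mathbb L_p(M)$ be the space of measurable curves $[0,1]\to M$ with the metric

$$d(x,y)=\Big\{\int_0^1 d_M(x(v),y(v))^p\,dv\Big\}^{1/p}.$$

Fix $L>0$ and $a\in(0,1]$, and let $\mathcal H$ be the set of curves satisfying $d_M(x(v),x(v'))\le L|v-v'|^a$. We identify points of $M$ with constant curves.

### 4.1 Values of the tolerance

**Proposition 4.1.** Every bounded geodesic space has $\rho(\mathfrak F)\le\frac23\operatorname{diam}\mathfrak F$. Every $M$ as above has $\rho(M)>0$. The values in Table 1 hold, and $\mathbb L_p(M)$ is an absolute retract.

*Table 1. The invariant $\rho$. Here $g$ is a smooth real function with least period one.*

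| Sample space | Metric | $\rho$ |
|---|---|---|
| Directions, $\mathbb S^k$ | angle | $\arccos\{-1/(k+1)\}$ |
| Axes, $\mathbb{RP}^k$ | acute angle | $\pi/3$ |
| Rotations, $SO(3)$ | rotation angle | $2\pi/3$ |
| Phase shifts $g(\cdot-\theta)$ | arc length in $\mathbb L_2[0,1]$ | $\lVert g'\rVert_{2}/3$ |
| Curves in $M$ observed at $m$ points | $\{m^{-1}\sum_i d_M(x_i,y_i)^p\}^{1/p}$ | $m^{-1/p}\rho(M)$ |
| $\mathcal H$ | supremum | $\rho(M)$ |
| $\mathbb L_p(M)$ | $\mathbb L_p$ | $0$ |

The first five spaces are compact and geodesic, so all parts of Theorems 3.3 and 3.4 apply. The sixth is compact, so all but Theorem 3.3(b) apply.

The last three rows show how partial observability interacts with the metric. In the supremum metric the obstruction retains its full size. In $\mathbb L_p$ it is present on every finite grid, but vanishes under full observation.

### 4.2 Optimal stability of the deepest curve

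Although $\mathbb L_p(M)$ carries a regular depth satisfying P-3, the topology of $M$ limits how stable its deepest curve can be. Let $k$ be the least positive integer with $\pi_k(M)\ne0$; by the Hurewicz theorem, $k\le\dim M$. For $0<t\le1$ put

$$\omega(t)=\begin{cases}t,&p<k+1,\\ t\,\{\log(e/t)\}^{1/p},&p=k+1,\\ t^{(k+1)/p},&p>k+1,\end{cases}$$

with $\omega(0)=0$ and $\omega(t)=1$ for $t>1$.

Let $\mathcal P(\mathcal H)$ be the set of distributions concentrated on $\mathcal H$. A map $z:\mathcal P(\mathcal H)\to\mathbb L_p(M)$ is *uniformly faithful* if it is faithful, for $x\in\mathcal H$, when both distances in that definition are essential suprema. This says that data confined to a narrow band have their centre in a narrow band. Pointwise Fréchet means and medians have this property.

**Theorem 4.2** [Optimal modulus and rate]. Let $\mathfrak F=\mathbb L_p(M)$ with $1<p<\infty$.

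(a) There is $c>0$ such that every $z:\mathcal P(\mathcal H)\to\mathfrak F$ with $z(\delta_x)=x$ satisfies, for all small $t>0$,

$$\sup\{d(z(P),z(Q)):P,Q\in\mathcal P(\mathcal H),\ d_{\mathcal P}(P,Q)\le t\}\ge c\,\omega(t).$$

(b) For every uniformly faithful $z$ there is $c_z>0$ such that, for all large $n$ and all estimators $T_n$,

$$\sup_{P\in\mathcal P(\mathcal H)}\mathbb E\,d(T_n,z(P))\ge c_z\,\omega(n^{-1/2}).$$

(c) There is a regular depth on $\mathfrak F$, satisfying P-3 and P-6⁺, whose deepest curve $z$ is uniformly faithful on $\mathcal P(\mathcal H)$ and obeys

$$d(z(P),z(Q))\le C\,\omega(d_{\mathcal P}(P,Q)),\qquad \mathbb E\,d(z(P_n),z(P))\le C\,\omega(n^{-1/2})$$

for some $C$, all $n$ and all $P,Q\in\mathcal P(\mathcal H)$.

In $\mathbb L_2$, the optimal rate is therefore $n^{-1/2}$ when $M$ is simply connected and $\sqrt{(\log n)/n}$ otherwise. The second case includes angles, axes, tori and rotations.

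The deepest curve in (c) may be rough where the data are dispersed. Some loss of regularity is unavoidable. If the deepest curves formed an equicontinuous family, $z$ would be continuous in the supremum metric, and evaluating it at one time would contract $M$.

## 5 Proofs

A map $g$ from a metric space into $\mathfrak F$ is *$r$-stable* if $\limsup_{u'\to u}d(g(u'),g(u))\le r$ at every $u$. The first lemma derives this property from the pointwise requirement P-6.

**Lemma 5.1.** Let $\mathfrak F$ be proper and geodesic, and let $D$ satisfy P-3($r$) and P-6. If $Q_j\to P$, $z_j\in Z(Q_j)$ and $z\in Z(P)$, then $\limsup_j d(z_j,z)\le r$.

*Proof.* Otherwise $d(z_j,z)\ge r+3\varepsilon$ along a subsequence, for some $\varepsilon>0$. Let $y_j$ lie on a geodesic from $z$ to $z_j$, at distance $r+2\varepsilon$ from $z$. By properness we may assume $y_j\to y$. Once $d(y_j,y)<\varepsilon$,

$$d(y,z_j)+r<d(z,z_j)-\varepsilon,\qquad d(y,z)=r+2\varepsilon<d(z,z_j).$$

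Property P-3($r$) for $Q_j$ gives $D(z,Q_j)<D(y,Q_j)$. By P-6, $D(z,P)\le D(y,P)$, so $y\in Z(P)$. This contradicts (3.1). ∎

The next construction serves both the lower and the upper bounds.

**Lemma 5.2.** Let $(U_i)$ be an open cover of a metric space $T$. Suppose it has labels $a_i\in\mathfrak F$ with $d(a_i,a_j)\le r$ whenever $U_i\cap U_j\neq\emptyset$. Then there are 1-Lipschitz functions $O_u:\mathfrak F\to[0,\infty)$, $u\in T$, with the following properties.

(i) $\sup_y|O_{u'}(y)-O_u(y)|\to0$ as $u'\to u$.

(ii) $O_u$ has a zero. Every zero $z$ is a label $a_i$ with $u\in U_i$, and satisfies $d(y,z)-r\le O_u(y)\le d(y,z)$ for all $y$.

(iii) If all labels $a_i$ with $u\in U_i$ are within $\varepsilon$ of $x$, then $|O_u(y)-d(y,x)|\le\varepsilon$ for all $y$.

*Proof.* Take a locally finite partition of unity $(\varphi_i)$ with $\varphi_i=0$ outside $U_i$. Put $\psi_i=\varphi_i/\max_j\varphi_j$ and

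$$O_u(y)=\min_{i:\,\psi_i(u)>0}\{d(y,a_i)-\log\psi_i(u)\}.$$

The zeros of $O_u$ are the labels with $\psi_i(u)=1$. For any such zero $z$,

$$\min_{i:\,\psi_i(u)>0}d(y,a_i)\le O_u(y)\le d(y,z).$$

This gives (ii) and (iii).

Near a given point of $T$ only finitely many indices occur. If their labels have diameter $R$, replacing these $\psi_i$ by $\max\{\psi_i,e^{-R-1}\}$ does not change the minimum. The resulting logarithms are continuous, which proves (i). ∎

**Lemma 5.3.**

(a) If $r>\rho(\mathfrak F)$, there is an $r$-stable $h:\mathfrak F\times[0,1]\to\mathfrak F$ with $h(x,0)=x$ and $h(\cdot,1)$ constant.

(b) If $h:\mathfrak F\times[0,1]\to\mathfrak F$ is $r$-stable, $h(\cdot,1)$ is constant and $d(h(x,0),x)\le r$ for all $x$, then $\rho(\mathfrak F)\le r$.

*Proof.* (a) Let $H$ be a homotopy in $\mathcal N_{r/2}$ from the inclusion to a constant. Choose $h(u)\in\mathfrak F$ within $r/2$ of $H(u)$, respecting the two end conditions. Then

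$$d(h(u'),h(u))\le r+\|H(u')-H(u)\|.$$

(b) Write $o'=h(\cdot,1)$. Give $T=\mathfrak F\times[-1,2]$ the maximum metric. Extend $h$ by $h(x,t)=x$ for $t<0$ and $h(x,t)=o'$ for $t>1$. The extension is $r$-stable, and it is continuous where $t\notin[0,1]$.

Fix $\varepsilon>0$. For $u=(x,t)$ choose $b(u)\in(0,1]$ such that $d(h(u'),h(u))\le r+\varepsilon$ for $u'\in B(u,b(u))$. When $t\notin[0,1]$, require the bound $\varepsilon$ instead. Cover $T$ by the balls $B(u,b(u)/2)$, labelled by $h(u)$. If the balls about $u$ and $u'$ meet, their centres are at distance less than $\max\{b(u),b(u')\}$. Their labels are therefore within $r+\varepsilon$.

Apply Lemma 5.2 with $r+\varepsilon$, and put

$$H(u)=O_u-d(o,\cdot)+(r+\varepsilon)/2\in\ell^\infty(\mathfrak F).$$

By (i), $H$ is continuous. By (ii), it stays within $(r+\varepsilon)/2$ of $\mathfrak F$.

Every ball of the cover containing $(x,-1)$ has its label within $\varepsilon$ of $x$. Hence (iii) gives $\|H(x,-1)-x\|\le(r+3\varepsilon)/2$. Similarly, $\|H(x,2)-o'\|\le(r+3\varepsilon)/2$. Adding straight segments at both ends gives a null-homotopy of the inclusion in $\mathcal N_{(r+4\varepsilon)/2}$. Let $\varepsilon\to0$. ∎

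**Proof of Theorem 3.1.** (a) Extend $\delta_x\mapsto x$ from $\Delta$ to a continuous map $z:\mathcal P\to\mathfrak F$. Then

$$D(x,P)=\exp\{-d(x,z(P))\}\tag{5.1}$$

is regular and satisfies P-3. It satisfies P-6⁺ because $|D(x,P)-D(x,Q)|\le d(z(P),z(Q))$.

(b) By (3.1) and Lemma 5.1 with $r=0$, the deepest point $z(P)$ is unique and continuous in $P$. By P-2δ, the map $P\mapsto\delta_{z(P)}$ retracts $\mathcal P$ onto $\Delta$. The set $\mathcal P$ is metrisable and convex in the locally convex space of signed measures with the weak topology. Hence $\Delta$, and so $\mathfrak F$, is an absolute retract. ∎

**Proof of Theorem 3.3.** (a) By Borsuk's theorem there is a continuous $f:\mathcal P\to\mathcal N_{r/2}$ with $f(\delta_x)=x$. Define

$$\sigma(P)=\min\{r/2,\ \operatorname{dist}(f(P),\mathfrak F)+d_{\mathcal P}(P,\Delta)\}.$$

This function is continuous, vanishes on $\Delta$, and exceeds $\operatorname{dist}(f(P),\mathfrak F)$ off $\Delta$. Consequently the open sets

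$$U_y=\{P\notin\Delta:\|f(P)-y\|<\sigma(P)\},\qquad y\in\mathfrak F,$$

cover $\mathcal P\setminus\Delta$. Label $U_y$ by $y$. Labels of intersecting sets are within $r$, so Lemma 5.2 provides functions $O_P$ for $P\notin\Delta$. Set $O_{\delta_x}=d(\cdot,x)$ and $D(x,P)=\exp\{-O_P(x)\}$.

This $D$ is 1-Lipschitz in $x$ and satisfies P-2δ. Its deepest points are the zeros of $O_P$. If $z\in Z(P)$ and $d(y,z)+r<d(x,z)$, then (ii) gives

$$O_P(y)\le d(y,z)<d(x,z)-r\le O_P(x),$$

which proves P-3($r$). Property P-6⁺ holds off $\Delta$ by (i). It holds at $\delta_x$ because, by (iii),

$$\sup_y|O_P(y)-d(y,x)|\le\sigma(P)+\|f(P)-x\|\to0\qquad\text{as }P\to\delta_x .$$

For later use, (ii) also gives

$$\|z-f(P)\|\le\sigma(P)\le r/2\qquad\text{for all }z\in Z(P).\tag{5.2}$$

(b) Suppose a regular depth satisfies P-3($r$). Choose $h(x,t)\in Z((1-t)\delta_x+t\delta_o)$ with $h(x,0)=x$ and $h(x,1)=o$. By Lemma 5.1, $h$ is $r$-stable, so Lemma 5.3(b) gives $\rho(\mathfrak F)\le r$. With the family $\nu_x$ of Section 3.1 in place of $\delta_x$, the same argument gives $\rho(\mathfrak F)\le\max\{r,\varepsilon\}$.

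(c) Suppose $Q_j\to P$, $z_j\in Z(Q_j)$ and $z_j\to z$. By P-4 and P-6⁺, for every $x$,

$$D(z,P)\ge\limsup_j D(z_j,P)=\limsup_j D(z_j,Q_j)\ge D(x,P).$$

Thus $Z$ has a closed graph. As $\mathfrak F$ is compact, $\operatorname{diam}Z(P)$ is upper semi-continuous. It therefore attains a maximum $r$ on the compact family of distributions $(1-t)\delta_x+t\delta_o$. Compactness and the closed graph make the selection $h$ of part (b) $r$-stable. Hence $r\ge\rho(\mathfrak F)$. ∎

**Proof of Theorem 3.4.** (a) Let $r$ be the width. If $n\operatorname{TV}(P,Q)<1-2\alpha$, then

$$P^{\otimes n}\{z(P)\in C_n,\ z(Q)\in C_n\}\ge1-2\alpha-n\operatorname{TV}(P,Q)>0,$$

and so $d(z(P),z(Q))\le r$.

Fix $\varepsilon>0$ and take $\eta$ from the definition of faithfulness. Choose a partition of unity $(\varphi_i)$ subordinate to a finite cover by balls $B(x_i,\eta)$. The family

$$P_{x,t}=(1-t)\sum_i\varphi_i(x)\delta_{x_i}+t\delta_o$$

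is continuous in total variation, so $h(x,t)=z(P_{x,t})$ is $r$-stable. Moreover $h(\cdot,1)$ is constant and $d(h(x,0),x)\le\varepsilon$. Lemma 5.3(b) gives $\rho(\mathfrak F)\le\max\{r,\varepsilon\}$, and $\varepsilon$ is arbitrary.

(b) Run the construction in Theorem 3.3(a) with a tolerance $r'\in(\rho(\mathfrak F),r)$, and choose $z(P)\in Z(P)$. Both $f$ and $\sigma$ are uniformly continuous, since $\mathcal P$ is compact. By (5.2),

$$d(z(P),x)\le\sigma(P)+\|f(P)-f(\delta_x)\|,$$

so $z$ is faithful.

The region $C_n=\{y\in\mathfrak F:\|y-f(P_n)\|\le r/2\}$ has width at most $r$. It contains $z(P)$ whenever $\|f(P_n)-f(P)\|\le(r-r')/2$. Partitioning $\mathfrak F$ into $J$ Borel sets of diameter at most $\varepsilon$ gives

$$\mathbb E\,d_{\mathcal P}(P_n,P)\le2\varepsilon+\sqrt{J/n}\qquad\text{for every }P .$$

The coverage probability therefore tends to one uniformly in $P$. ∎

**Proof of Proposition 4.1.** *Upper bounds.* The following argument recasts the spread bound of Katz (1983). Suppose $Y\subset\mathfrak F$ has diameter at most $r$ and each $x$ is within $r$ of some $y(x)\in Y$. Put $h(x,0)=x$, put $h(x,t)=y(x)$ for $0<t<1$, and let $h(\cdot,1)$ be a fixed point of $Y$. This map is $r$-stable, so $\rho(\mathfrak F)\le r$.

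In a bounded geodesic space, take for $Y$ a closed ball of radius $\frac13\operatorname{diam}\mathfrak F$. On $\mathbb S^k$, take the vertices of an inscribed regular simplex. Their mutual distance is $\arccos\{-1/(k+1)\}$, and every point is within $\pi/2$ of one of them.

*Lower bounds.* The filling radius $\operatorname{FillRad}(M)$ is the infimum of those $s$ for which the fundamental class of $M$ vanishes in $\mathcal N_s$. Coefficients are taken modulo two if $M$ is non-orientable. The filling radius is positive (Gromov, 1983), and a null-homotopy kills the fundamental class, so $\rho(M)\ge2\operatorname{FillRad}(M)>0$. Katz (1983) proved that

$$\operatorname{FillRad}(\mathbb S^k)=\tfrac12\arccos\{-1/(k+1)\},\qquad\operatorname{FillRad}(\mathbb{RP}^k)=\pi/6 .$$

These match the upper bounds and settle the first two rows. The third space is $\mathbb{RP}^3$ with distances doubled. The fourth is a circle of length $\|g'\|_2$.

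*Spaces of curves.* By Lemma 5.3, $\rho$ does not increase on passing to a 1-Lipschitz retract, since a stable contraction may be composed with the retraction. Retracting $M^m$ onto one factor gives the lower bound in the fifth row. Retracting $\mathcal H$ onto the constants by $x\mapsto x(0)$ gives the lower bound in the sixth.

A concatenation of $r$-stable homotopies is $r$-stable. For the upper bound on $M^m$, contract the coordinates one after another. For $\mathcal H$, first deform $x$ continuously to $x(0)$ through the curves $v\mapsto x((1-t)v)$, and then contract the constants.

Finally, Bessaga and Pełczyński (1972) proved that the measurable maps from $[0,1]$ to a complete separable metric space with more than one point form, under convergence in measure, a space homeomorphic to $\ell^2$. Since $M$ is bounded, this topology is that of $\mathbb L_p(M)$. So $\mathbb L_p(M)$ is an absolute retract. It is contractible, which gives $\rho=0$. ∎

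For Theorem 4.2, embed $M$ smoothly in $\mathbb R^N$ and replace $d_M$ by the equivalent Euclidean distance. This changes only constants. Put $q=k+1$. Choose $\tau>0$ such that the nearest point projection onto $M$ is defined and continuous within distance $3\tau$ of $M$. Fix a smooth $\gamma:\mathbb S^k\to M$ that is not null-homotopic, and extend it to $\mathbb R^q\setminus\{0\}$ so that it is constant on rays.

The next lemma is a discrete counterpart of the vortex energy bounds of Ginzburg–Landau theory. Its use of maximal functions to combine scales follows Nguyen (2006).

**Lemma 5.4.** Let $1<p<\infty$ and $\Lambda_K=\mathbb Z^q\cap[-3K,3K]^q$. There is $c>0$ such that the following holds for all large integers $K$. If $U:\Lambda_K\to\mathbb L_p(M)$ satisfies $\|U(\theta)-\gamma(\theta)\|_\infty\le\tau$ whenever $|\theta|_\infty\ge K$, then

$$\|U(\theta)-U(\theta')\|_p\ge c\,\omega(1/K)$$

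for some nearest neighbours $\theta,\theta'\in\Lambda_K$.

*Proof.* Choose $b\in(0,1)$ such that $|\gamma(s)-\gamma(s')|\le\tau$ whenever $|s|_\infty,|s'|_\infty\ge1$ and $|s-s'|_\infty\le b$. Fix $v$ outside a null set, and write $u(\theta)=U(\theta)(v)$.

Let $1\le\ell\le bK$ be an integer. Each of the $\ell^q$ cosets of $\ell\mathbb Z^q$ meets $\Lambda_K$ in a coarse grid spanning a box $B\supset[-2K,2K]^q$. We claim that each coarse grid has an edge along which $u$ changes by more than $\tau/q$.

If not, the values of $u$ at the vertices of any cell are within $\tau$ of one another. The multilinear interpolant $\bar u$ on $B$ then stays within $\tau$ of $M$. For $s\in\partial B$, comparison with a boundary vertex of its cell gives $|\bar u(s)-\gamma(s)|\le3\tau$. Project onto $M$ both $\bar u$ and the straight homotopy from $\gamma$ to $\bar u$ on $\partial B$. This shows that $\gamma$ is null-homotopic, a contradiction.

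Let $g_i(\theta)=|u(\theta+e_i)-u(\theta)|$ when both points lie in $\Lambda_K$, and $g_i(\theta)=0$ otherwise. Define

$$G(\theta)=\max_{i\le q}\ \sup_{\ell\ge1}\ \frac1\ell\sum_{j=0}^{\ell-1}g_i(\theta+je_i).$$

The cosets are disjoint, so by the claim at least $\ell^q$ points have $G>\tau/(q\ell)$. Hence the $j$th largest value of $G$ is at least $\tau/(2qj^{1/q})$ for $j\le\lfloor bK\rfloor^q$.

The Hardy–Littlewood maximal operator is bounded on $\ell^p(\mathbb Z)$ for $p>1$. Applying this on each coordinate line gives

$$\sum_{i,\theta}g_i(\theta)^p\ge c_1\sum_\theta G(\theta)^p\ge c_2\sum_{j\le\lfloor bK\rfloor^q}j^{-p/q}\ge c_3K^q\,\omega(1/K)^p .$$

The last sum has order $K^{q-p}$, $\log K$ or $1$ according as $p<q$, $p=q$ or $p>q$. Integrate over $v$ and divide by the number of edges, which is at most $q(6K+1)^q$. ∎

**Proof of Theorem 4.2.** For $s\in\mathbb R^q$ write $w(s)=\min\{1,|s|_\infty\}$.

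(a) Take $o\in M$, and let $P_s=w(s)\delta_{\gamma(s)}+\{1-w(s)\}\delta_o$, with $P_0=\delta_o$. Since $|\nabla\gamma(s)|\le C/|s|$, we have $d_{\mathcal P}(P_s,P_{s'})\le C'|s-s'|$. Apply Lemma 5.4 to $U(\theta)=z(P_{\theta/K})$ with $K=\lceil C'/t\rceil$.

(b) Take $\eta$ corresponding to $\varepsilon=\tau$ in the definition of uniform faithfulness. Choose finitely many $x_j\in M$ and non-negative Lipschitz functions $\varphi_j$ on $M$, vanishing outside $B(x_j,\eta)$, with $\sum_j\varphi_j^2=1$. Let

$$P_s=\sin^2\{\pi w(s)/2\}\sum_j\varphi_j(\gamma(s))^2\,\delta_{x_j}+\cos^2\{\pi w(s)/2\}\,\delta_o .$$

For $|s|_\infty\ge1$, faithfulness gives $\|z(P_s)-\gamma(s)\|_\infty\le\tau$.

The square roots of the weights are Lipschitz in $s$. The Hellinger bound on total variation therefore gives

$$\operatorname{TV}(P_s^{\otimes n},P_{s'}^{\otimes n})\le C_z\sqrt n\,|s-s'| .$$

Take $K=\lceil2C_z\sqrt n\rceil$ and apply Lemma 5.4 to $U(\theta)=z(P_{\theta/K})$. We obtain distributions $P,Q$ with $\operatorname{TV}(P^{\otimes n},Q^{\otimes n})\le1/2$ and $d(z(P),z(Q))\ge c\,\omega(1/K)$. Integrating the triangle inequality against $\min\{P^{\otimes n},Q^{\otimes n}\}$ yields Le Cam's bound

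$$\mathbb E_P\,d(T_n,z(P))+\mathbb E_Q\,d(T_n,z(Q))\ge\tfrac12\,d(z(P),z(Q)),$$

which proves (b).

(c) *A singular projection.* Let $W$ be a cube containing the closed 1-neighbourhood of the convex hull of $M$. We use Lemma 6.1 of Hardt and Lin (1987), in the form of Bousquet, Ponce and Van Schaftingen (2014, Lemma 2.2). As $M$ is $(k-1)$-connected, it provides:

- a closed set $\Gamma\subset W\setminus M$, contained in finitely many affine planes of codimension $q$;
- a locally Lipschitz retraction $\Pi:W\setminus\Gamma\to M$ with $|\nabla\Pi(y)|\le C/\operatorname{dist}(y,\Gamma)$.

Set $\Pi=o$ on $\Gamma$. Then, for $y,y'\in W$,

$$|\Pi(y)-\Pi(y')|\le C\min\Big\{1,\frac{|y-y'|}{\operatorname{dist}(y,\Gamma)}\Big\},\tag{5.3}$$

where the minimum is read as 1 if $y\in\Gamma$. When $|y-y'|\le\frac12\operatorname{dist}(y,\Gamma)$ this follows from the derivative bound, and otherwise from the boundedness of $M$.

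*The centre.* Hardt and Lin average over translates of $\Gamma$. We let the argument $v$ of the curve perform that average. Put $\beta=\frac18\min\{1,\operatorname{dist}(\Gamma,M)\}$ and make three choices.

- Let $\chi:\mathbb R^N\to[0,1]$ be Lipschitz, equal to 0 within $\beta$ of $M$, and equal to 1 at distance $2\beta$ or more.
- Divide $[0,1]$ into finitely many equal intervals, on each of which every curve in $\mathcal H$ oscillates by at most $\beta$.
- Let $\xi:[0,1]\to B(0,\beta)\subset\mathbb R^N$ be a Borel map that sends the uniform distribution on each interval to the uniform distribution on the ball.

For $P\in\mathcal P(\mathcal H)$, let $\mu_P(v)=\mathbb E X(v)\in\mathbb R^N$, and let $\bar\mu_P$ be the step function of its interval averages. Define

$$y_P=\mu_P+\chi(\mu_P)\,(\bar\mu_P+\xi-\mu_P),\qquad z(P)=\Pi\circ y_P .$$

Since $|y_P-\mu_P|\le2\beta$, the values of $y_P$ lie in $W$.

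Suppose $P$ is concentrated within uniform distance $\eta\le\beta$ of $x$. Then $y_P=\mu_P$, and (5.3) gives $\|z(P)-x\|_\infty\le C\eta$. So $z$ is uniformly faithful and $z(\delta_x)=x$.

*The modulus.* Write $R_P(v)=\operatorname{dist}(y_P(v),\Gamma)$. Where $\chi(\mu_P)<1$, the point $y_P$ is within $4\beta$ of $M$, so $R_P\ge4\beta$. Elsewhere $y_P=\bar\mu_P+\xi$, and on each interval $\bar\mu_P+\xi$ is uniformly distributed on a ball of radius $\beta$. Hence $\{R_P\le t\}$ has Lebesgue measure at most $Ct^q$, uniformly in $P$ and $t$. For $0<t\le1$ it follows that

$$\int_0^1\min\{1,t/R_P(v)\}^p\,dv\le t^p+C\int_t^1s^{p-1}(t/s)^q\,ds\le C\,\omega(t)^p.\tag{5.4}$$

The final bound is trivial for $t>1$.

Now put $t=\|\mu_P-\mu_Q\|_p$, so that $\|\bar\mu_P-\bar\mu_Q\|_\infty\le Ct$. There are two cases.

- Where $\chi(\mu_P)=\chi(\mu_Q)=1$, we have $|y_P-y_Q|\le Ct$. By (5.3), $|z(P)-z(Q)|\le C\min\{1,t/R_P\}$.
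- Elsewhere one of $R_P,R_Q$ is at least $4\beta$. By (5.3), $|z(P)-z(Q)|\le C|y_P-y_Q|\le C(|\mu_P-\mu_Q|+t)$.

As $t$ is bounded, $t\le C\omega(t)$. Together with (5.4), the two cases give

$$d(z(P),z(Q))\le C\,\omega(\|\mu_P-\mu_Q\|_p).\tag{5.5}$$

The function $\omega$ is non-decreasing and $\omega(t)/t$ is non-increasing, so

$$\omega(t)\le(1+t/s)\,\omega(s)\qquad\text{for all }s>0.\tag{5.6}$$

Linear functionals of norm one on $\mathbb L_p([0,1],\mathbb R^N)$ are uniformly bounded and 1-Lipschitz on $\mathfrak F$. By duality, $\|\mu_P-\mu_Q\|_p\le C\,d_{\mathcal P}(P,Q)$. With (5.5) and (5.6), this proves the first inequality in (c).

Hoeffding's inequality at each $v$ gives $\mathbb E\|\mu_{P_n}-\mu_P\|_p^p\le Cn^{-p/2}$. The second inequality follows from (5.5) and (5.6) with $s=n^{-1/2}$.

*The depth.* The set $\mathcal H$ is compact in $\mathfrak F$, so $\mathcal P(\mathcal H)$ is closed in $\mathcal P$. The map $z$ on $\mathcal P(\mathcal H)$ and the map $\delta_x\mapsto x$ on $\Delta$ are continuous, and they agree where both are defined. Since $\mathfrak F$ is an absolute retract, they have a common continuous extension to $\mathcal P$. Formula (5.1) gives the required depth. ∎

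## References

Adams, H., Bush, J., Clause, N., Frick, F. et al. (2023). Gromov–Hausdorff distances, Borsuk–Ulam theorems, and Vietoris–Rips complexes. arXiv:2301.00246.

Aumann, G. (1944). Über Räume mit Mittelbildungen. *Math. Ann.* **119**.

Bessaga, C. and Pełczyński, A. (1972). On spaces of measurable functions. *Studia Math.* **44**.

Bousquet, P., Ponce, A. C. and Van Schaftingen, J. (2014). Strong approximation of fractional Sobolev maps. *J. Fixed Point Theory Appl.* **15**. arXiv:1310.6017.

Chichilnisky, G. and Heal, G. (1983). Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Econom. Theory* **31**.

Dai, X. and Lopez-Pintado, S. (2023). Tukey's depth for object data. *J. Amer. Statist. Assoc.* **118**. arXiv:2109.00493.

Dubins, L. and Schwarz, G. (1981). Equidiscontinuity of Borsuk–Ulam functions. *Pacific J. Math.* **95**.

Dugundji, J. (1951). An extension of Tietze's theorem. *Pacific J. Math.* **1**.

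Eckmann, B. (1954). Räume mit Mittelbildungen. *Comment. Math. Helv.* **28**.

Ellis, S. P. (1991). Topological aspects of the location problem for directional and axial data. *Internat. Statist. Rev.* **59**.

Geenens, G., Nieto-Reyes, A. and Francisci, G. (2023). Statistical depth in abstract metric spaces. *Stat. Comput.* **33**. arXiv:2107.13779.

Gijbels, I. and Nagy, S. (2017). On a general definition of depth for functional data. *Statist. Sci.* **32**, 630–639.

Gromov, M. (1983). Filling Riemannian manifolds. *J. Differential Geom.* **18**.

Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* **40**.

Horvath, C. (2001). On the topological social choice problem. *Soc. Choice Welf.* **18**, 227–250.

Hu, S.-T. (1965). *Theory of Retracts*. Wayne State University Press.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

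Katz, M. (1983). The filling radius of two-point homogeneous spaces. *J. Differential Geom.* **18**.

Lim, S., Mémoli, F. and Okutan, O. B. (2024). Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. *Algebr. Geom. Topol.* **24**. arXiv:2001.07588.

Louvet, G. and Paindaveine, D. (2026). Halfspace depth on metric spaces: axioms and geometry. arXiv:2612.28949.

Nguyen, H.-M. (2006). Some new characterizations of Sobolev spaces. *J. Funct. Anal.* **237**.

Nieto-Reyes, A. and Battey, H. (2016). A topologically valid definition of depth for functional data. *Statist. Sci.* **31**, 61–79. arXiv:1410.5686.

Nieto-Reyes, A. and Battey, H. (2021). A topologically valid construction of depth for functional data. *J. Multivariate Anal.* **184**.
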